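\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\mg}{\mathcal{G}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\sep}{\operatorname{sep}}
\newcommand{\tail}{\operatorname{tail}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\ve}{\varepsilon}

\begin{document}
\title{Asymptotically sharp isoperimetry for random designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, to leading order, how far apart in Hamming distance two families of Latin squares of given exponentially small densities can be. The answer is the same as for independent coordinates with a large alphabet. It is also the answer for permutations, for Steiner systems with fixed parameters, and for high-dimensional permutations of fixed dimension. A $1$-Lipschitz function of a uniformly random Latin square of order $n$ exceeds its mean by $\lambda$ with probability at most $\exp(-2\lambda^2/n^2+O(n^{2-c}))$, and the constant $2$ is optimal. The results follow from one theorem about regular hypergraphs with small codegrees and a nearly maximal number of perfect matchings. They concern large deviations and do not reach the central limit scale.
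\end{abstract}
\maketitle

\section{Introduction and results}\label{intro}

Chatterjee \cite{chatterjee} used Stein's exchangeable pairs to prove tail bounds, and pointed to discrete models with dependence as a large gap in the theory of concentration. Two of his examples are our starting point. One is Hoeffding's statistic $\sum_i a_{i\pi(i)}$ of a random permutation. The other is the Curie--Weiss model, where a local identity yields the mean-field equation at every temperature, with no mixing assumption.

Combinatorial designs are an extreme instance of that gap. Each entry of a Latin square is determined by the others, and in general the square cannot be altered in a bounded number of cells. We show that a mean-field equation nevertheless controls all Lipschitz functions of a random design, and that the analogues of Hoeffding's statistic are asymptotically the least concentrated among them.

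After fixing notation we give three examples, then the abstract theorem, and then short accounts of the method and the literature. Section \ref{proofs} contains the proofs.

Let $\kl(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$. For $s,t\ge0$ and $0\le a<1$, put
\begin{align*}
\Phi(s,t)&:=\max\{p-p' : \ p,p',q\in[0,1],\ \kl(p,q)\le s,\ \kl(p',q)\le t\},\\
I(a)&:=\min_{0\le q\le 1-a}\kl(q+a,q).
\end{align*}
Since $\kl$ is jointly convex, $\Phi$ is concave and $I$ is convex. Both are nondecreasing. By Pinsker's inequality, $\Phi(s,t)\le\sqrt{s/2}+\sqrt{t/2}$ and $I(a)\ge2a^2$.

Our random objects will be sets $M$ of a fixed size $N$, with the distance $d(M,M')=|M\setminus M'|$. Let $d(A,B)$ be the least distance between members of two families $A$ and $B$, and define
\begin{align*}
\sep(s,t)&:=N^{-1}\max\{d(A,B):\ \pp(A)\ge \e^{-sN},\ \pp(B)\ge \e^{-tN}\},\\
\tail(a)&:=\sup\bigl\{\pp\{f-\ee f\ge aN\}:\ f\text{ is $1$-Lipschitz}\bigr\}.
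\end{align*}
A sequence of such models has the \emph{product profile} if
\[
\sep(s,t)\to\Phi(s,t)\quad\text{and}\quad -N^{-1}\log\tail(a)\to I(a)
\]
for all $s,t>0$ and $0<a<1$. These are the limits for $N$ independent uniform letters from a growing alphabet; see \cite{ahlswede,abs}.

\subsection{Latin squares}
A Latin square of order $n$ is an $n\times n$ array $L$ whose rows and columns are permutations of $\{1,\ldots,n\}$. We regard it as a set of $N=n^2$ triples $(i,j,L_{ij})$. The distance between two squares is then the number of cells in which they differ.

\begin{prop}\label{latin}
Uniformly random Latin squares have the product profile as $n\to\infty$. Moreover, there are absolute constants $c,C>0$ such that for every $1$-Lipschitz $f$ and every $\lambda\ge0$,
\[
\pp\{f(L)-\ee f(L)\ge\lambda\}\le\exp\Bigl(-\frac{2\lambda^2}{n^2}+Cn^{2-c}\Bigr).
\]
\end{prop}

Apart from the error term, this is the bounded differences inequality \cite{mcdiarmid} for $n^2$ independent variables. The constant $2$ cannot be increased, because $I(a)\sim2a^2$ as $a\to0$. The error term makes the bound informative only when $\lambda$ exceeds a multiple of $n^{2-c/2}$. We do not prove that the fluctuations of $f$ are $O(n)$.

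As an application, take $f=\pm d(\cdot,A)$, where $A$ is any family of density $\e^{-o(n^2)}$. It follows that almost every Latin square can be turned into a member of $A$ by changing $o(n^2)$ cells. We also obtain a Bernstein-type bound for maxima of Hoeffding statistics.

\begin{prop}\label{bern}
Let $\mathcal A$ be a finite nonempty set of $n\times n\times n$ arrays with entries in $[0,1]$, let $L$ be a uniformly random Latin square, and let $X=\max_{a\in\mathcal A}\sum_{i,j}a(i,j,L_{ij})$. Then for $\lambda>0$, with absolute constants $c,C>0$,
\[
\pp\{X-\ee X\ge\lambda\}\le\exp\Bigl(-\frac{\lambda^2}{2\ee X+2\lambda}+Cn^{2-c}\Bigr).
\]
\end{prop}

\subsection{Steiner systems and high-dimensional permutations}
A Steiner system $S(\ell,k,n)$ is a family of $k$-subsets of an $n$-set which covers every $\ell$-subset exactly once. It has $N=\binom n\ell/\binom k\ell$ blocks. Call $n$ admissible if $\binom{k-i}{\ell-i}$ divides $\binom{n-i}{\ell-i}$ for $0\le i<\ell$. A $k$-dimensional permutation of order $n$ is a subset of $\{1,\ldots,n\}^{k+1}$ which meets every axis-parallel line exactly once. It has $N=n^k$ points.

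\begin{prop}\label{steiner}
For fixed $2\le\ell<k$, uniformly random Steiner systems $S(\ell,k,n)$ have the product profile as $n\to\infty$ through admissible values. For fixed $k\ge1$, so do uniformly random $k$-dimensional permutations as $n\to\infty$.
\end{prop}

The only fact about these objects that we need, beyond their definitions, is Keevash's lower bound on their number \cite{keevash1,keevash2}.

\subsection{A weighted matching problem}
Let $(x_{ij})$ be an $n\times n$ doubly stochastic matrix, and draw a permutation $\pi$ with probability proportional to $\prod_i x_{i\pi(i)}$. Here $N=n$, and $d(\pi,\pi')$ is the number of $i$ with $\pi(i)\ne\pi'(i)$.

\begin{prop}\label{perm}
Let $\gamma=\max_{i,j}x_{ij}$. Every sequence of these models with $\gamma\to0$ has the product profile. Moreover, for $1$-Lipschitz $f$ and $\lambda\ge0$, with absolute constants $c,C>0$,
\[
\pp\{f(\pi)-\ee f(\pi)\ge\lambda\}\le\exp\Bigl(-\frac{2\lambda^2}{n}+C\gamma^cn\Bigr).
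\]
\end{prop}

This covers the uniform perfect matching of any regular bipartite graph of large degree, with no expansion assumption. For uniform permutations, the martingale argument of Maurey \cite{maurey} gives $\exp(-\lambda^2/2n)$. It loses a factor of $4$ in the exponent because a transposition moves two coordinates. Proposition \ref{perm} removes this loss for large deviations.

\subsection{The abstract result}
Let $r\ge2$ and $0<\gamma\le1$. An \emph{$(r,\gamma)$-system} is an $r$-uniform hypergraph on a set $V$ of $rN$ vertices, with edge weights $x_e>0$ such that
\begin{equation}\label{system}
\sum_{e\ni v}x_e=1\quad\text{and}\quad\sum_{e\ni v,v'}x_e\le\gamma\qquad\text{for all distinct }v,v'\in V.
\end{equation}
A matching is a set of disjoint edges. For a matching $S$, write $x^S=\prod_{e\in S}x_e$. Let $\Omega$ be the set of perfect matchings, and for $A\subseteq\Omega$ put
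\[
w(A):=\e^{(r-1)N}\sum_{M\in A}x^M,\qquad \pp(A):=\frac{w(A)}{w(\Omega)}.
\]
For equal weights and $\gamma\to0$, the entropy bound of Luria \cite{luria} says that $w(\Omega)\le \e^{o(N)}$. Our hypothesis is the corresponding lower bound.

\begin{thm}\label{main}
For each $r\ge2$ there are $c,C>0$ with the following property. Consider an $(r,\gamma)$-system with $w(\Omega)\ge \e^{-\eta N}$, where $0\le\eta\le1$, and put $\kappa=\gamma^c+\sqrt\eta$.
\begin{enumerate}
\item[$(i)$] If $f:\Omega\to\mathbb R$ is $1$-Lipschitz and $\lambda\ge0$, then
\[
\pp\{f-\ee f\ge\lambda\}\le\exp(-2\lambda^2/N+C\kappa N).
\]
\item[$(ii)$] Suppose that there are numbers $c_e(M)\in[0,1]$ such that
\[
f(M)-f(M')\le\sum_{e\in M\setminus M'}c_e(M)\quad\text{for all }M,M'\in\Omega.
\]
Let $\Delta(M)=\sum_{e\in M}c_e(M)^2$. If $\Delta\le b_1(f-\ee f)+b_0$ with $b_1\ge1$ and $b_0\ge0$, then for $\lambda>0$,
\[
\pp\{f-\ee f\ge\lambda\}\le\exp\Bigl(-\frac{\lambda^2}{2b_0+2b_1\lambda}+C\kappa N\Bigr).
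\]
\item[$(iii)$] Every sequence of such systems with $r$ fixed, $\gamma\to0$ and $\eta\to0$ has the product profile. The two limits are unchanged if we allow only the functions $X(M)=|M\cap H|$, where $H$ is a set of edges, and the families $\{X\ge\lambda\}$ and $\{X\le\lambda'\}$.
\end{enumerate}
\end{thm}

The proof gives $c=1/(96r^2)$, which we have not tried to optimize.

\subsection{Simplest example}
The outline of the proof can be seen for a $1$-Lipschitz function $f$ of independent letters $X_1,\ldots,X_N$. Let $\theta>0$ and $Z_j=\ee(\e^{\theta f}\mid X_1,\ldots,X_j)$. Evaluate these functions along a sequence drawn from some other law $\mu$. Then
\[
\log\ee \e^{\theta f}-\theta\,\ee_\mu f=\sum_{j=1}^N\ee_\mu(\log Z_{j-1}-\log Z_j).
\]
Given the past, $\log Z_j$ is a constant plus $g(X_j)$, where $0\le g\le\theta$. The $j$th term is therefore an average of $\log Q(\e^g)-R(g)$. Here $Q$ is the original law of $X_j$, $R$ is its conditional law under $\mu$, and $R(g)$ denotes the mean of $g$ under $R$.

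Write $D$ for relative entropy, and let
\[
\Psi_\theta(t):=\sup_{s\ge0}\,(\theta\Phi(s,t)-s).
\]
This function is nonnegative, nondecreasing and concave. If $P$ is the probability measure proportional to $\e^gQ$, then
\begin{equation}\label{letter}
\begin{split}
\log Q(\e^g)-R(g)&=P(g)-R(g)-D(P\|Q)\\
&\le\theta\max_G\,(P(G)-R(G))-D(P\|Q)\le\Psi_\theta(D(R\|Q)).
\end{split}
\end{equation}
The last step uses $\kl(P(G),Q(G))\le D(P\|Q)$ for every event $G$, and likewise for $R$. Summing over $j$ and using the chain rule for entropy gives the sharp bounds for product measures.

In a design, prescribing one block affects all the others, and there is no evident bound on the oscillation of $\log Z_j$. Our task is to recover \eqref{letter} without such a bound.

\subsection{Stein's method}
We allow uncovered vertices at a small price and tilt by $\e^{\theta f}$. In the resulting Gibbs measure, inserting or deleting one edge gives an exchangeable pair. Its detailed balance relation, combined with the Stein--Chen identity for the Poisson law \cite{chen}, gives a mean-field equation. After a suitable conditioning, the probability that the edge $e$ is used is approximately
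\[
x_e\exp\Bigl(g_e+\sum_{v\in e}\ell_v\Bigr),\qquad 0\le g_e\le\theta.
\]
We do not apply the abstract theorem of \cite{chatterjee}. What we take from that paper is the idea of using such an equation without identifying its solution. The potentials $\ell_v$ are unknown and may be large. But they have the same total on every fractional perfect matching, and this allows us to eliminate them.

The conditioning in Lemma \ref{pin} is a variant of the pinning lemma of Montanari \cite{montanari} and Raghavendra and Tan \cite{raghavendra}. For the statistics of random matchings with uncovered vertices, see Kahn and Kim \cite{kahnkim} and Lee \cite{lee}.

\subsection{Concentration inequalities}
Sharp isoperimetry in product spaces goes back to Harper \cite{harper}. Its asymptotic form is due to Alon, Boppana and Spencer \cite{abs} and Ahlswede and Zhang \cite{ahlswede}, and the use of the chain rule is due to Marton \cite{marton}. Part $(ii)$ of Theorem \ref{main} is modelled on the convex distance inequality of Talagrand \cite{talagrand}. For permutations, inequalities with no error term but with weaker constants are in \cite{maurey,samson,talagrand}.

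Tail bounds for random designs have mostly come from comparison with random Latin rectangles \cite{kwansudakov,mckaywanless} or with a random greedy process \cite{kwan,kps}. There are now strong results for particular statistics, such as box counts \cite{kwansudakov} and the number of $2\times2$ subsquares \cite{kwanpham,kss}, and for the probability of containing a given partial square \cite{allsop}. We have not found an earlier Gaussian bound for arbitrary Lipschitz functions of a whole design, or a determination of the isoperimetric profile in any of our three examples.

\section{Proofs}\label{proofs}
We first deduce the propositions from Theorem \ref{main}.

\medskip
\noindent{\bf Proof of Proposition \ref{latin}.}
Take as vertices the $3n^2$ axis-parallel lines of $\{1,\ldots,n\}^3$. Each point gives an edge of weight $1/n$, consisting of the three lines through it. This is a $(3,1/n)$-system whose perfect matchings are the Latin squares. Their number is at least $(n!)^{2n}/n^{n^2}\ge(n/\e^2)^{n^2}$ \cite[Chapter 17]{vanlint}. So we may take $\eta=0$ in parts $(i)$ and $(iii)$. \hfill$\Box$

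\medskip
\noindent{\bf Proof of Proposition \ref{bern}.}
Let the $c_e(L)$ be the entries of an array attaining the maximum at $L$. Then $\Delta\le X$, so part $(ii)$ applies with $b_1=1$ and $b_0=\ee X$. \hfill$\Box$

\medskip
\noindent{\bf Proof of Proposition \ref{steiner}.}
Take the $\ell$-sets as vertices. Each $k$-set gives the edge consisting of its $r=\binom k\ell$ subsets of size $\ell$, with weight $1/\binom{n-\ell}{k-\ell}$. Then \eqref{system} holds with $\gamma=(k-\ell)/(n-\ell)$. For admissible $n\to\infty$, Keevash \cite{keevash1} proved that the number of Steiner systems is $\bigl((1+o(1))\e^{1-r}\binom{n-\ell}{k-\ell}\bigr)^N$. Hence we may take $\eta\to0$.

For $k$-dimensional permutations, use lines and points as before, with $r=k+1$ and $\gamma=1/n$. Their number is $((1+o(1))n/\e^k)^{n^k}$ \cite{keevash2}, so again we may take $\eta\to0$. Apply part $(iii)$. \hfill$\Box$

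\medskip
\noindent{\bf Proof of Proposition \ref{perm}.}
The positive entries of the matrix form a $(2,\gamma)$-system. By the Egorychev--Falikman theorem \cite[Chapter 12]{vanlint}, the permanent is at least $n!/n^n\ge \e^{-n}$. So we may take $\eta=0$. \hfill$\Box$

\medskip
We turn to Theorem \ref{main}, starting with two simple facts. Summing the second condition in \eqref{system} over $v'$ gives $1/N\le2\gamma$. Next, for a matching $S$ inside a set $W\subseteq V$, let $U(S)$ be the set of vertices of $W$ that it leaves uncovered. For $\delta\ge0$,
\begin{equation}\label{crude}
\sum_{S\text{ inside }W}x^S\delta^{|U(S)|}\le(1+\delta)^{|W|}.
\end{equation}
This follows by induction on $|W|$, splitting according to what happens at one vertex. The case $\delta=0$ says that the perfect matchings of $W$ have total weight at most $1$.

The first lemma says that a few noisy observations make any family of bits almost independent along a typical edge.

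\begin{lmm}\label{pin}
Let $(\xi_v)_{v\in V}$ be $\{0,1\}$-valued, with any joint law. Let $(k_v)$ be i.i.d.\ Poisson variables of mean $1$, independent of $\xi$. For each $v$ observe $k_v$ copies of $\xi_v$, each flipped independently with probability $1/3$. Let $\mg$ be the $\sigma$-field generated by the counts and the observations. Put
\[
h_v=\ee(\xi_v\mid\mg),\quad \alpha_e=\ee\Bigl(\prod_{v\in e}\xi_v\Bigm|\mg\Bigr),\quad \beta_e=\prod_{v\in e}h_v,\quad \omega_e=|\alpha_e-\beta_e|.
\]
Then $\sum_ex_e\,\ee\omega_e\le C\gamma^{1/4}N$, where $C$ depends only on $r$.
\end{lmm}

\noindent{\bf Proof.}
Fix $v$, and let $\phi(k)=\ee(h_v^2\mid k)\in[0,1]$. For $e\ni v$, make one further observation $O_{v'}$ of each $v'\in e\setminus\{v\}$. Let $h_v^e$ be the conditional mean of $\xi_v$ given $\mg$ and these observations. By orthogonality of martingale increments,
\[
\ee(h^e_v-h_v)^2=\ee\phi(k+1_{e\setminus\{v\}})-\ee\phi(k).
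\]
Let $G=\sum_{e\ni v}x_e\prod_{v'\in e\setminus\{v\}}k_{v'}$. By \eqref{system}, $\ee G=1$ and
\[
\ee G^2=\sum_{e,e'\ni v}x_ex_{e'}2^{|e\cap e'|-1}\le1+r2^r\gamma.
\]
The Stein--Chen identity says that adding $1$ to $k_{v'}$ inside an expectation is the same as multiplying by $k_{v'}$. Applying it at each vertex of $e\setminus\{v\}$ gives
\begin{equation}\label{small}
\sum_{e\ni v}x_e\,\ee(h_v^e-h_v)^2=\ee\bigl((G-1)\phi(k)\bigr)\le(r2^r\gamma)^{1/2}.
\end{equation}

For $A\subseteq e\setminus\{v\}$, let $\xi_A=\prod_{v'\in A}\xi_{v'}$ and $\chi_A=\prod_{v'\in A}(3O_{v'}-1)$. Then $|\chi_A|\le2^r$ and $\ee(\chi_A\mid\xi,\mg)=\xi_A$. Hence
\[
\cov(\xi_v,\xi_A\mid\mg)=\ee((\xi_v-h_v)\chi_A\mid\mg)=\ee((h_v^e-h_v)\chi_A\mid\mg).
\]
Removing the vertices of $e$ from the product one at a time, we get $\ee\omega_e\le2^r\sum_{v\in e}\ee|h_v^e-h_v|$. Now multiply by $x_e$, sum over $e$, and use \eqref{small} and the Cauchy--Schwarz inequality. \hfill$\Box$

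\medskip
In the next two lemmas we fix $\theta>0$ and $0<\sigma\le1$, and set
\[
\delta:=\gamma^{\sigma/(16r^2)}.
\]
In these lemmas $C$ denotes constants that depend only on $r$, $\sigma$ and an upper bound for $\theta$.

Let $W\subseteq V$ have $rm$ vertices, and suppose that $\tau:=m/N\ge\sqrt\delta$. Until the end of the proof of Lemma \ref{step}, all edges and matchings lie inside $W$. Let $R$ be a probability measure on the edges such that
\begin{equation}\label{frac}
\sum_{e\ni v}R(e)=\frac1m\quad\text{for all }v\in W.
\end{equation}
Define
\begin{equation}\label{defs}
\begin{gathered}
y_e=x_e\tau^{1-r},\qquad Y=\frac1m\sum_ey_e,\qquad Q(e)=\frac{y_e}{mY},\\
J=D(R\|Q)+Y-1-\log Y.
\end{gathered}
\end{equation}
Note that $J\ge D(R\|Q)$.

Let $F$ be a function on matchings such that $\nabla_eF(S):=F(S)-F(S-e)$ lies in $[0,\theta]$ whenever $e\in S$. Draw $S$ with probability proportional to $x^S\delta^{|U(S)|}\e^{F(S)}$. Let $\mg$ be as in Lemma \ref{pin}, with $\xi$ the indicator of $U(S)$, so that $\xi_v=0$ outside $W$. Put
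\[
u_e=\pp\{e\in S\mid\mg\},\qquad g_e=-\log\ee\bigl(\e^{-\nabla_eF(S)}\bigm| e\in S,\ \mg\bigr)\in[0,\theta].
\]

\begin{lmm}\label{step}
In this setting,
\[
\ee R\Bigl(\log\frac yu\Bigr)\le\ee\bigl(\log Q(\e^g)-R(g)\bigr)+\sigma J+Y-1+C\sqrt\delta.
\]
\end{lmm}

\noindent{\bf Proof.}
By Bayes' formula, the law of $S$ given $\mg$ is proportional to $x^S\e^{F(S)}\prod_{v\in U(S)}\delta_v$, where $\delta_v$ is $\mg$-measurable and $2^{-k_v}\delta\le\delta_v\le2^{k_v}\delta$. Deleting $e$ is a bijection from $\{S:e\in S\}$ onto $\{S:e\subseteq U(S)\}$. Comparing weights gives
\begin{equation}\label{balance}
u_e=\frac{x_e\,\e^{g_e}\alpha_e}{\prod_{v\in e}\delta_v}.
\end{equation}
With $b_v=\delta_v\tau^{(1-r)/r}$ and $\rho_e=\log(\alpha_e/\beta_e)$, this becomes the mean-field equation
\begin{equation}\label{mf}
\log\frac{u_e}{y_e}=g_e+\rho_e+\sum_{v\in e}\log\frac{h_v}{b_v}.
\end{equation}
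Sum \eqref{mf} once against $R(e)$ and once against $u_e/m$, and subtract. By \eqref{frac} and the identity $\sum_{e\ni v}u_e=1-h_v$, we obtain
\begin{equation}\label{identity}
\begin{split}
R\Bigl(\log\frac yu\Bigr)={}&\frac1m\sum_eu_e\log\frac{y_e\e^{g_e}}{u_e}+\frac1m\sum_{v\in W}h_v\log\frac{b_v}{h_v}\\
&-R(g)+\frac1m\sum_eu_e\rho_e-R(\rho).
\end{split}
\end{equation}

\emph{The first line of \eqref{identity}.} Let $\bar b=m^{-1}\sum_{v\in W}b_v$. The numbers $u_e/m$ and $h_v/(rm)$ together sum to $1$. Apply Jensen's inequality to the first sum together with a fraction $1/r$ of the second, and use $h\log(b/h)\le b$ on the remainder. Since $Q(\e^g)\ge1$, the first line is at most
\[
\log\bigl(YQ(\e^g)+\bar b\bigr)+\bar b\le\log Q(\e^g)+Y-1+2\bar b.
\]
As $\ee2^{k_v}=\e$, we have $\ee\bar b\le r\e\delta/\tau\le C\sqrt\delta$.

\emph{The term $m^{-1}\sum u_e\rho_e$.} We claim that $\alpha_e\max(\rho_e,0)\le2r\sqrt{\omega_e}$. If $\alpha_e\le2\beta_e$, the left side is at most $\alpha_e\omega_e/\beta_e\le2\omega_e$. Otherwise $\alpha_e\le2\omega_e$, and since $\beta_e\ge\alpha_e^r$, the left side is at most $r\alpha_e\log(1/\alpha_e)\le r\sqrt{\alpha_e}$. This proves the claim. Write $k(e)=\sum_{v\in e}k_v$. By \eqref{balance}, Cauchy--Schwarz, Lemma \ref{pin} and $\sum_ex_e\le N$,
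\[
\frac1m\ee\sum_eu_e\rho_e\le\frac{C}{m\delta^{r}}\sum_ex_e\,\ee\bigl(2^{k(e)}\sqrt{\omega_e}\bigr)\le\frac{C\gamma^{1/8}}{\tau\delta^r}.
\]

\emph{The term $-R(\rho)$.} Given $e$, delete from $S$ all edges that meet $e$. The result leaves $e$ uncovered. Comparing weights gives
\[
\frac1{\alpha_e}\le\sum_{S'}\prod_{e'\in S'}\e^\theta\delta^{-r}2^{k(e')}x_{e'},
\]
where $S'$ runs over the matchings all of whose edges meet $e$. The edges of $S'$ are disjoint, so the factors are independent. Thus
\[
\ee(1/\alpha_e)\le K:=(1+\e^{\theta+r}\delta^{-r})^r\le C\delta^{-r^2}.
\]
Let $z_e=\ee\max(-\rho_e,0)$. The quantity $-\rho_e$ is at most $\log(1/\alpha_e)$, and also at most $\log(1+\omega_e/\alpha_e)\le\sqrt{\omega_e/\alpha_e}$. Hence $z_e\le\log K$ and $z_e\le\sqrt{K\ee\omega_e}$. By the first bound, $\e^{z_e/\sigma}\le1+\sigma^{-1}K^{1/\sigma}z_e$. The variational formula for relative entropy now gives
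\begin{align*}
R(z)&\le\sigma D(R\|Q)-\sigma\log Y+\sigma\log\Bigl(\frac1m\sum_ey_e\e^{z_e/\sigma}\Bigr)\\
&\le\sigma J+\frac{K^{1/\sigma}}{N\tau^r}\sum_ex_ez_e\le\sigma J+CK^{1/\sigma+1/2}\tau^{-r}\gamma^{1/8},
\end{align*}
where the last step uses the second bound and Lemma \ref{pin}.

Finally, $\gamma^{1/8}=\delta^{2r^2/\sigma}$ and $\tau\ge\sqrt\delta$. So both error terms containing $\gamma^{1/8}$ are at most $C\delta^{r^2/\sigma-r^2/2-r/2}\le C\sqrt\delta$. \hfill$\Box$

\medskip
We now add up these steps. For a matching $T$, let $W(T)$ be the set of vertices of $V$ that it does not cover. The function $\varphi$ below is needed only for part $(ii)$ of the theorem. For the other parts it is zero.

\begin{lmm}\label{sum}
For each matching $T$, let $F_T$ be a function on the matchings inside $W(T)$. Let $F^*:\Omega\to\mathbb R$, let $\varphi$ be convex and nondecreasing on $[0,\theta]$, and let $\psi$ be nonnegative, nondecreasing and concave on $[0,\infty)$. Assume the following.
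\begin{enumerate}
\item[(a)] $0\le\nabla_eF_T(S)\le\theta$ for $e\in S$.
\item[(b)] $F_{T+e}(S-e)\ge F_T(S)+\varphi(\nabla_eF_T(S))$ for $e\in S$.
\item[(c)] $F_T(S)\le F^*(M)+\theta(N-|T|)$ whenever $T\subseteq M\in\Omega$.
\item[(d)] $\log Q(\e^g)-R(g+\varphi(g))\le\psi(D(R\|Q))$ for all probability measures $R\ll Q$ on a finite set and all $g$ with values in $[0,\theta]$.
\end{enumerate}
Let $t\ge0$, and let $\mu$ be a probability measure on $\Omega$ with $\ee_\mu\log(\mu(M)/w(M))\le tN$. Then, with $\ve=C\delta^{1/3}$,
\[
\log\sum_{M\in\Omega}w(M)\e^{F_\emptyset(M)}\le\ee_\mu F^*+N\bigl(\psi(t+\ve)+\sigma t+\ve\bigr).
\]
\end{lmm}

\noindent{\bf Proof.}
By (c) and \eqref{crude}, the left side is at most $\ee_\mu F^*+(r+\theta)N$. So we may assume that $\delta\le1/16$. Put $m_0=\lceil\sqrt\delta N\rceil$. Since $1/N\le2\gamma\le2\delta$, we have $m_0\le2\sqrt\delta N$. All sums over $m$ below run over $m_0<m\le N$. Comparison with an integral gives
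\begin{equation}\label{stirling}
\sum_m\log\frac mN\le-N+m_0+(m_0+1)\log\frac N{m_0}\le-N+C\delta^{1/3}N.
\end{equation}

Draw $M$ from $\mu$, order its edges uniformly at random, and let $T_m$ consist of the first $N-m$ edges. Write $\mu[T]=\mu\{M:M\supseteq T\}$. Given $T_m$, the next edge has law
\[
R_m(e)=\frac{\mu[T_m+e]}{m\,\mu[T_m]},\qquad e\subseteq W(T_m).
\]
This law satisfies \eqref{frac}. Let $Y_m$ and $J_m$ be the corresponding quantities in \eqref{defs}.

Given $M$, an edge that meets $r$ distinct members of $M$ lies in $W(T_m)$ with probability at most $(m/N)^r$. The other edges have total weight at most $\binom r2\gamma N$. Therefore
\begin{equation}\label{mass}
\ee Y_m\le1+r^2\gamma(N/m)^r\le1+C\sqrt\delta.
\end{equation}
Next, with $T=T_{m_0}$, telescoping gives
\begin{align*}
\sum_m\ee R_m\Bigl(\log\frac{mR_m}{x}\Bigr)&=\ee\log\frac{\mu[T]}{x^T}\\
&=\ee\log\frac{\mu(M)}{x^M}-\ee\log\frac{\mu(M)/\mu[T]}{x^{M\setminus T}}\le(t+r-1)N.
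\end{align*}
The subtracted term is nonnegative because $\mu(M)/\mu[T]$ is the conditional law of $M$ given $T$, while $\sum_{M\supseteq T}x^{M\setminus T}\le1$. By definition,
\[
J_m=R_m\Bigl(\log\frac{mR_m}x\Bigr)+(r-1)\log\frac mN+Y_m-1.
\]
So \eqref{stirling} and \eqref{mass} imply
\begin{equation}\label{budget}
\sum_m\ee J_m\le(t+C\delta^{1/3})N.
\end{equation}

For any matching $T$, let $Z(T)=\sum_Sx^S\delta^{|U(S)|}\e^{F_T(S)}$, the sum being over the matchings inside $W(T)$. Fix a value $T$ of $T_m$, and use the notation of Lemma \ref{step} with $W=W(T)$, $F=F_T$ and $R=R_m$. By Jensen's inequality, $g_e\le\ee(\nabla_eF_T(S)\mid e\in S,\mg)$. So (b) and two more uses of Jensen's inequality give
\[
\frac{Z(T+e)}{Z(T)}\ge\frac1{x_e}\ee\bigl(1_{\{e\in S\}}\e^{\varphi(\nabla_eF_T(S))}\bigr)\ge\frac1{x_e}\ee\bigl(u_e\e^{\varphi(g_e)}\bigr).
\]
Take logarithms, move the logarithm inside the expectation by concavity, and average over $e$ with law $R_m$. Lemma \ref{step} and (d) yield
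\begin{multline*}
\log Z(T_m)-\ee(\log Z(T_{m-1})\mid T_m)\\
\le(r-1)\log\frac mN+\psi(J_m)+\sigma J_m+Y_m-1+C\sqrt\delta.
\end{multline*}
Take expectations and sum over $m$. By \eqref{stirling}, \eqref{mass}, \eqref{budget} and the assumptions on $\psi$,
\[
(r-1)N+\log Z(\emptyset)\le\ee\log Z(T_{m_0})+N\bigl(\psi(t+C\delta^{1/3})+\sigma t+C\delta^{1/3}\bigr).
\]
Keeping only the perfect matchings in $Z(\emptyset)$ shows that the left side is at least $\log\sum_Mw(M)\e^{F_\emptyset(M)}$. By (c) and \eqref{crude}, $\log Z(T_{m_0})\le F^*(M)+(\theta+r)m_0$. This proves the lemma. \hfill$\Box$

\medskip
The last lemma supplies the extremal examples, by a planting argument.

\begin{lmm}\label{plant}
Fix $p,p',q\in(0,1)$ and $\zeta>0$. For every sufficiently late member of a sequence as in Theorem \ref{main}$(iii)$, there is a set $H$ of edges such that $X(M)=|M\cap H|$ satisfies
\begin{align*}
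\pp\{X\ge(p-\zeta)N\}&\ge \e^{-(\kl(p,q)+2\zeta)N},\\
\pp\{X\le(p'+\zeta)N\}&\ge \e^{-(\kl(p',q)+2\zeta)N}.
\end{align*}
\end{lmm}

\noindent{\bf Proof.}
Note that $N\ge1/(2\gamma)\to\infty$. Let $M,M'$ be independent with law $\pp$. By \eqref{crude} and $x_e\le\gamma$, the probability that $|M\cap M'|\ge j$ is at most $2^N\gamma^j\e^{rN}$. Thus $|M\cap M'|/N\to0$ in probability.

Given $M$ and $M'$, put the edges into $H$ independently, with probability $p$ on $M\setminus M'$, $p'$ on $M'\setminus M$, and $q$ elsewhere. Let $\Lambda$ be the likelihood ratio of this law of $H$ with respect to the reference law which uses $p'$ on $M'$ and $q$ elsewhere. Let $A_H=\{X\ge(p-\zeta)N\}\subseteq\Omega$. By the law of large numbers, the event
\[
\mathcal E=\{M\in A_H,\ \Lambda\le \e^{(\kl(p,q)+\zeta)N}\}
\]
has probability tending to $1$.

Under the reference law, $M$ is independent of $H$. So the probability that $\mathcal E$ occurs and $\pp(A_H)<\e^{-(\kl(p,q)+2\zeta)N}$ is at most
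\[
\e^{(\kl(p,q)+\zeta)N}\e^{-(\kl(p,q)+2\zeta)N}=\e^{-\zeta N}.
\]
Hence $H$ satisfies the first inequality with probability tending to $1$. The same argument, with the roles of $M$ and $M'$ exchanged, applies to the second. Some $H$ therefore satisfies both. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{main}.}
Let $f$ be $1$-Lipschitz, and extend it to all matchings by
\[
\bar f(S)=\max_{M\in\Omega}\,(f(M)-|M\setminus S|).
\]
Then $\bar f=f$ on $\Omega$, and adding an edge increases $\bar f$ by an amount in $[0,1]$. Lemma \ref{sum} applies with $F_T(S)=\theta\bar f(T\cup S)$, $F^*=\theta f$, $\varphi=0$ and $\psi=\Psi_\theta$, condition (d) being \eqref{letter}. For $\mu$ and $t$ as in that lemma, we get
\begin{equation}\label{mgf}
\frac1N\log\sum_Mw(M)\e^{\theta(f(M)-\ee_\mu f)}\le\Psi_\theta(t+\ve)+\sigma t+\ve,\qquad\ve=C\gamma^{\sigma/(48r^2)}.
\end{equation}
If $\mu=\pp(\,\cdot\mid B)$, the condition on $\mu$ says that $w(B)\ge \e^{-tN}$. In particular, for $\mu=\pp$ we may take $t=\eta$.

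For part $(i)$ we may assume that $0<\lambda\le N$. Take $\mu=\pp$, $\sigma=1$ and $\theta=4\lambda/N\le4$. Pinsker's inequality gives $\Psi_\theta(t)\le\theta^2/8+\theta\sqrt{t/2}$. Dividing the sum in \eqref{mgf} by $w(\Omega)\ge \e^{-\eta N}$, we get
\[
\log\ee \e^{\theta(f-\ee f)}\le N\theta^2/8+C\kappa N,
\]
with $c=1/(96r^2)$. Markov's inequality gives $(i)$.

For part $(ii)$, define
\[
F_T(S)=\max_{M\in\Omega}\Bigl(f(M)-\sum_{e\in M\setminus T}c_e(M)+\sum_{e\in M\cap S}\log(1+c_e(M))\Bigr).
\]
We check the conditions of Lemma \ref{sum} with $\theta=\log2$, $F^*=f$, $\varphi(z)=\e^z-1-z$ and $\psi(t)=\sqrt{t/2}$. Condition (a) is clear, and (c) follows from the hypothesis on $f$. For (b), let $M$ attain the maximum in $F_T(S)$. Put $z=\log(1+c_e(M))$ if $e\in M$, and $z=0$ otherwise. Using the same $M$ in the other two maxima shows that $\nabla_eF_T(S)\le z$ and $F_{T+e}(S-e)\ge F_T(S)+\varphi(z)$, which gives (b). For (d), since $0\le \e^g-1\le1$, Pinsker's inequality gives
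\[
\log Q(\e^g)-R(g+\varphi(g))\le Q(\e^g-1)-R(\e^g-1)\le\sqrt{D(R\|Q)/2}.
\]
Also $F_\emptyset\ge f-\Delta/2$ on $\Omega$. The lemma, with $\mu=\pp$ and $\sigma=1$, therefore gives
\[
\ee\exp(f-\ee f-\Delta/2)\le \e^{C\kappa N}.
\]
Apply this to $\vartheta f$, where $\vartheta=\lambda/(b_0+b_1\lambda)\le1/b_1\le1$. On the event $\{f-\ee f\ge\lambda\}$,
\[
\vartheta(f-\ee f)-\frac{\vartheta^2\Delta}2\ge\vartheta\lambda-\frac{\vartheta^2(b_0+b_1\lambda)}2=\frac{\lambda^2}{2b_0+2b_1\lambda}.
\]
Markov's inequality gives $(ii)$.

It remains to prove $(iii)$. We begin with the upper bounds. Fix $s,t>0$, and let $\pp(A)\ge \e^{-sN}$ and $\pp(B)\ge \e^{-tN}$. Apply \eqref{mgf} to $f=-d(\cdot,A)$ and $\mu=\pp(\,\cdot\mid B)$, with $t+\eta$ in place of $t$, and keep only the terms with $M\in A$. As $\Psi_\theta$ is continuous at $t$, we get for fixed $\theta$ and $\sigma$
\[
\theta\limsup\sep(s,t)\le s+\Psi_\theta(t)+\sigma t.
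\]
Let $\sigma\to0$. Let $b\ge0$ be a supergradient of $\Phi(\cdot,t)$ at $s$, and choose $\theta=1/(b+\zeta)$ with $\zeta>0$. Then $\Psi_\theta(t)/\theta\le\Phi(s,t)-bs$, so $\limsup\sep(s,t)\le\Phi(s,t)+\zeta s$. Now let $\zeta\to0$.

Next fix $0<a<1$, and let $\theta>0$ be a subgradient of $I$ at $a$. In the definition of $\Phi$ we have $|p'-q|\le\sqrt{t/2}$. Therefore
\[
\Psi_\theta(t)\le\sup_{0\le a'<1}(\theta a'-I(a'))+\theta\sqrt{t/2}=\theta a-I(a)+\theta\sqrt{t/2}.
\]
Using \eqref{mgf} with $\mu=\pp$ and $\sigma=1$, Markov's inequality gives $\tail(a)\le \e^{-(I(a)-o(1))N}$.

For the lower bounds, note that moving a triple $(p,p',q)$ slightly towards $(\frac12,\frac12,\frac12)$ puts it in $(0,1)^3$ and, by convexity, does not increase $\kl(p,q)$ or $\kl(p',q)$. Since $\Phi$ is continuous at $(s,t)$, there are triples in $(0,1)^3$ with $\kl(p,q)<s$, $\kl(p',q)<t$, and $p-p'$ arbitrarily close to $\Phi(s,t)$. For small $\zeta$, the two events in Lemma \ref{plant} have probabilities at least $\e^{-sN}$ and $\e^{-tN}$. Their distance is at least $(p-p'-2\zeta)N$, because $X$ is $1$-Lipschitz. Hence $\liminf\sep(s,t)\ge\Phi(s,t)$.

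Finally, let $a<a'<1$. Choose $p,q\in(0,1)$ with $p-q>a$ and $\kl(p,q)\le I(a')$, and apply Lemma \ref{plant} with $p'=q$. Its second inequality, together with part $(i)$ for $-X$, shows that eventually $\ee X\le(q+\zeta+2\sqrt\zeta)N$. For small $\zeta$, its first inequality then gives
\[
\pp\{X-\ee X\ge aN\}\ge \e^{-(I(a')+2\zeta)N}.
\]
Letting $\zeta\to0$ and $a'\to a$ completes the proof. \hfill$\Box$

\end{document}
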